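\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\curl}{\mathrm{curl}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fin}{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\textbf{Universal steady flows of second grade fluids\\[1mm] in non-circular domains with a Navier-slip boundary condition}}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We ask whether the Stokes flow produced by a force can solve the steady second grade fluid equations, with the same force, for all values of the viscosity and of the viscoelastic parameter. The domain is plane, bounded, smooth and simply connected, with Navier-slip walls, and is not a disk. Among flows that are $C^3$ in the interior and do not vanish on the whole wall, this happens exactly when a multiple of the stream function solves a Schiffer-type problem whose Neumann datum is the radius of curvature. The domain must then be strictly convex and analytic, and it carries finitely many such flows up to multiples. Our main result is that infinitely many such domains exist, and that the ratio of their largest to their smallest curvature can be arbitrarily large. For small targets proportional to these flows, we also solve the regularized velocity tracking problem explicitly when the control constraints allow the corresponding force.
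\end{abstract}

\section{Introduction}

Under the thermodynamic restrictions of \cite{DF}, an incompressible fluid of second grade is determined by its viscosity $\nu>0$ and a viscoelastic parameter $\alpha\geq 0$. Let such a fluid fill a bounded, smooth, simply connected domain $\Omega\subset\mathbb R^2$, with boundary $\Gamma$, outer normal $n$ and tangent $\tau=n^\perp$, where $v^\perp=(-v_2,v_1)$. If it slips freely on $\Gamma$, its steady velocity $y$ and pressure $p$ under a force $u$ satisfy
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl\sigma(y)\,y^\perp+\nabla p=u,\qquad \mathrm{div}\,y=0&\mbox{in }\Omega,\\[1mm]
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\mbox{on }\Gamma.
\end{array}\right.
\end{equation}
Here $\sigma(y)=y-\alpha\Delta y$ and $Dy$ is the symmetric gradient. The case $\alpha=0$ is the Navier-Stokes system. The existence theory with these boundary conditions is due to Busuioc and Ratiu \cite{BR}. Arada and Cipriano \cite{AC} considered the control problem
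$$
(P_\alpha)\qquad\mbox{minimize}\quad \mathcal J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2\quad\mbox{subject to }u\in U_{ad}\mbox{ and (\ref{state})},
$$
where $U_{ad}$ is a set of square integrable forces with square integrable curl. They derived optimality conditions for small controls and studied the limit $\alpha\to0$.

Two questions arise from their work. The first concerns their Galerkin basis, which is made of the Stokes eigenfunctions $e$ with slip conditions \cite{CMR}. As they point out, testing the linearized equation with $\sigma(z)$ leaves a pressure term unless $\sigma(z)$ is tangent to $\Gamma$, and so they have to project this multiplier. \emph{Can $\sigma(e)$ be tangent to the wall for an element $e$ of the basis?}

The second concerns the comparison between different fluids. \emph{Can a control be insensitive to both inertia and elasticity?} We call a field $y$ \emph{universal} if there is one force $u$ for which $y/\nu$ solves (\ref{state}) for all $\nu>0$ and all $\alpha\geq0$. Circular flows in a disk are universal. So are circular vortices with compact support, which fit in any domain. To exclude the latter, we require that the flow \emph{slips}, that is, $y\not\equiv0$ on $\Gamma$.

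We show that, when $\Omega$ is not a disk and the flow is $C^3$ in the interior, these two questions are the same. Both reduce to the overdetermined problem
$$
(S)\qquad \Delta\psi+\mu\psi=2\ \mbox{ in }\Omega,\qquad \psi=0\ \mbox{ and }\ \kappa\,\partial_n\psi=1\ \mbox{ on }\Gamma,
$$
where $\kappa$ is the curvature of $\Gamma$ and $\mu$ is a constant. This problem is very rigid. It forces $\Omega$ to be strictly convex and analytic. It forces $\Omega$ to be a disk if $\mu$ is the first Stokes eigenvalue, or if it is solvable for infinitely many $\mu$. Nevertheless, we prove that it is solvable in infinitely many non-circular domains, so both questions have a positive answer.

Flows whose vorticity is an affine function of the stream function go back to Taylor \cite{Ta}, and to Rajagopal \cite{Ra} for second grade fluids. Their cellular vortices live in rectangles, where $\kappa=0$ on the sides and no overdetermination occurs. The word universal is borrowed from continuum mechanics, where the force is usually required to be conservative (see \cite{Bo}). The local alternative between an affine vorticity law and circular or straight streamlines is classical in the theory of exact solutions (see the account of Kamp\'e de F\'eriet's work in \cite{Bk}). Our classification makes it global, across the stagnation set.

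The closest relatives of $(S)$ are the problems of Schiffer and Berenstein, in which a solution of the Helmholtz equation has constant Cauchy data. Planar counterexamples to Schiffer's conjecture were found in 2026 by Colbrook and Stepaniants \cite{CS} and by Cao-Labora and de Dios Pont \cite{CD}, and a counterexample to Berenstein's in \cite{CSS}. For convex examples, see \cite{Guo,GHHL,All}. We owe to \cite{CD} the idea of combining a symmetry of large order with a near coincidence of Bessel zeros. The eigenfunctions in these works do not give solutions of $(S)$, whose Neumann datum is constant only in a disk. Data depending on the curvature were considered by Serrin \cite{Se}, but for solutions of one sign, and ours always change sign. To our knowledge, $(S)$ has not been studied before.

The difficulty is that $(S)$ has no free parameter. In the unit disk, its radial solutions correspond to $\mu=0$ and to $J_2(\sqrt\mu)=0$, so there is no trivial branch to bifurcate from. Instead we look for domains with $m$-fold symmetry whose curvature oscillates with an amplitude of order one. As $m\to\infty$, the nonlinear problem has an explicit solution, in which the curvature is a Poisson kernel. The parameter of this kernel is tied to the gap between two Dirichlet eigenvalues of the disk, and we show that this gap can be made to converge to any prescribed number. No computer assistance is used.

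Section 2 contains the statements, and Section 3 the notation and preliminary lemmas. Universal flows are reduced to the Helmholtz equation in Section 4. Section 5 analyzes $(S)$ for large $m$, and Section 6 completes the proofs. Two lemmas on Bessel functions are proved in the appendix.

\section{Statement of the main results}

In all statements, $\Omega$ is bounded, simply connected and of class $C^\infty$, and solutions of $(S)$ belong to $C^\infty(\bar\Omega)$. The space $W$ consists of the divergence free $H^2$ fields satisfying the boundary conditions in (\ref{state}). A Stokes eigenfunction is a nonzero $y\in W$ such that $-\Delta y+\nabla p=\mu y$ for some $p$ and $\mu$. We begin with the equivalence of the two questions.

\begin{theorem}\label{T1}
Assume that $\Omega$ is not a disk, and let $y\in W\cap H^3(\Omega)\cap C^3(\Omega)$. The following are equivalent.

\noindent $i)$ $y$ is universal and slips.

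\noindent $ii)$ $y$ is a Stokes eigenfunction and $\sigma(y)\cdot n=0$ on $\Gamma$ for some, and then every, $\alpha>0$.

\noindent $iii)$ $y$ is a nonzero multiple of $\nabla^\perp\psi$, where $\psi$ solves $(S)$ for some $\mu\in\mathbb R$.
\end{theorem}

The next theorem collects the obstructions. Its last part is the analogue of a theorem of Berenstein \cite{Be} on Schiffer's problem.

\begin{theorem}\label{T2}
Assume that $\Omega$ is not a disk and that $(\mu,\psi)$ solves $(S)$.

\noindent $i)$ The curve $\Gamma$ is real analytic and $\kappa>0$.

\noindent $ii)$ The number $\mu$ is larger than the first Dirichlet eigenvalue of $-\Delta$, which is larger than the first Stokes eigenvalue. The function $\psi$ changes sign.

\noindent $iii)$ Problem $(S)$ has only finitely many solutions $(\mu,\psi)$ in $\Omega$.
\end{theorem}

We come to the main result. Let $B$ be the unit disk of $\mathbb C=\mathbb R^2$, and let
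$$
K_s(\vartheta)=\frac{1-s^2}{1-2s\cos\vartheta+s^2}\qquad(0<s<1).
$$

\begin{theorem}\label{T3}
Let $s_*\in(0,1)$. There is an infinite set $\mathcal M\subset\mathbb N$ and, for each $m\in\mathcal M$, a conformal map $f_m$ of $B$ onto a strictly convex analytic domain $\Omega_m$ with the following properties. The domain $\Omega_m$ is not a disk, it has the symmetries of a regular $m$-gon, and $(S)$ has a solution $(\mu^{(m)},\psi^{(m)})$ in $\Omega_m$. Moreover, as $m\to\infty$ in $\mathcal M$,
$$
\frac{\mu^{(m)}}{m^2}\to\frac43,\qquad \max_{\bar B}|f_m'-1|\to0,\qquad
\max_\theta\big|\kappa(f_m(e^{\ii\theta}))-K_{s_*}(m\theta)\big|\to0 .
$$
\end{theorem}

These domains approach the disk in $C^1$ but not in $C^2$. The wall speed of $\nabla^\perp\psi^{(m)}$ is $1/\kappa$. The ratio of its extreme values tends to $\big(\frac{1+s_*}{1-s_*}\big)^2$, which can be any number larger than one.

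We finally return to $(P_\alpha)$. As in \cite{AC}, states are taken in $W\cap H^3(\Omega)$ if $\alpha>0$, and are weak $H^1$ solutions if $\alpha=0$.

\begin{corollary}\label{C4}
Let $(\mu,\psi)$ solve $(S)$ in a domain that is not a disk, let $e=\nabla^\perp\psi$, and fix $\nu,\lambda,\alpha_0>0$. There is $t_0>0$ with the following property. If $|t|\leq t_0$, $y_d=(1+\lambda\nu^2\mu^2)\,te$ and $\nu\mu te\in U_{ad}$, then $(\nu\mu te,te)$ is the unique solution of $(P_\alpha)$ for every $\alpha\in[0,\alpha_0]$. In particular, $\min(P_\alpha)=\min(P_0)$ for these $\alpha$.
\end{corollary}

\begin{remark}\rm
The proof of Theorem \ref{T3} does not provide an explicit value of $m$. Universal flows that vanish on all of $\Gamma$ are not classified here.
\end{remark}

\section{Notation, assumptions and preliminary results}

\subsection{Functional setting}

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the $L^2$ product and norm, $\mathbb P$ for the Helmholtz projector, and $V$ for the space of divergence free $H^1$ fields tangent to $\Gamma$. The curvature is defined by $\partial_\tau n=\kappa\tau$. Each $y\in V$ has a stream function $\psi$ vanishing on $\Gamma$, with
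$$
y=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi),\qquad y^\perp=-\nabla\psi,\qquad \omega:=\curl y=\Delta\psi .
$$
For $y\in V\cap H^2(\Omega)$ one has $2(n\cdot Dy)\cdot\tau=\omega-2\kappa\,y\cdot\tau$ on $\Gamma$ (see \cite{CMR,BR}). Hence
\begin{equation}\label{slip}
y\in W\quad\Longleftrightarrow\quad \omega=2\kappa\,\partial_n\psi\ \mbox{ on }\Gamma .
\end{equation}
Integration by parts gives
\begin{align}
2(Dy,D\phi)&=-(\Delta y,\phi)&&(y\in W,\ \phi\in V),\label{green}\\
2\|Dy\|_2^2&=\|\curl y\|_2^2-2\int_\Gamma\kappa|y|^2\,dS&&(y\in V\cap H^2(\Omega)).\label{korn}
\end{align}
A \emph{rigid field} is a nonzero field $Z(x)=Z_0+c\,x^\perp$. A rigid field can be tangent to $\Gamma$ only if $\Gamma$ is a circle. If $\Omega$ is not a disk, $\|D\cdot\|_2$ is a norm on $V$, equivalent to the $H^1$ norm by Korn's inequality.

\begin{definition}
A field $y\in W\cap H^3(\Omega)$ is universal if there is $u\in L^2(\Omega)$ such that, for all $\nu>0$ and $\alpha\geq0$, the field $y/\nu$ solves $(\ref{state})$ with some pressure.
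\end{definition}

\begin{lemma}\label{crit}
A field $y\in W\cap H^3(\Omega)$ is universal if and only if $\omega\nabla\psi$ and $(\Delta\omega)\nabla\psi$ are gradients.
\end{lemma}

\pf{Proof.} The equation for $y/\nu$ reads $\mathbb P(u+\Delta y)=-\nu^{-2}\,\mathbb P\big((\omega-\alpha\Delta\omega)\nabla\psi\big)$. The right-hand side is independent of $(\nu,\alpha)$ exactly when $\mathbb P(\omega\nabla\psi)=\mathbb P((\Delta\omega)\nabla\psi)=0$. In that case one can take $u=-\Delta y$.\fin

We use polar coordinates $(r,\theta)$ in $B$. A conformal map $f$ of $B$ onto $\Omega$ is smooth on $\bar B$. Set $g=\log|f'|$ and $\rho=e^{2g}$. Then $\kappa\circ f=e^{-g}(1+\partial_rg)$ on $\partial B$. Consequently, for any constant $b\neq0$, the function $\psi$ solves $(S)$ if and only if $\Psi=b\,\psi\circ f$ satisfies
\begin{align}
&\Delta\Psi+\mu\rho\Psi=2b\rho\ \mbox{ in }B,\qquad\Psi=0\ \mbox{ on }\partial B,\label{conf1}\\
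&(1+\partial_rg)\,\partial_r\Psi=b\rho\ \mbox{ on }\partial B.\label{conf2}
\end{align}

\subsection{Auxiliary results}

Let $d\geq0$ be an integer. The positive zeros of the Bessel function $J_d$ are larger than $d$ and, by Sturm comparison, any two of them differ by more than $1$. For such a zero $j$, set
$$
w_{d,j}(r)=\frac{J_d(jr)}{jJ_d'(j)},\qquad\mbox{so that}\quad w_{d,j}(1)=0,\quad w_{d,j}'(1)=1 .
$$
The first lemma supplies the parameter that is missing in $(S)$.

\begin{lemma}\label{zeros}
Let $\delta_*\in\mathbb R$. There is an infinite set $\mathcal M\subset\mathbb N$ and, for each $m\in\mathcal M$, a positive zero $k_0$ of $J_0$ and a positive zero $k_1$ of $J_m$, such that
$$
\frac{k_0}m\to\frac2{\sqrt3}\qquad\mbox{and}\qquad k_0^2-k_1^2\to\delta_*\qquad\mbox{as }m\to\infty\mbox{ in }\mathcal M.
$$
\end{lemma}

The second describes the eigenfunctions of the disk near its boundary. We fix $r_0=0.95$.

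\begin{lemma}\label{profiles}
$i)$ Let $m\geq1$, $d\in\{0,m\}$ and $w=w_{d,j}$. Then $\int_0^1w^2r\,dr=\frac1{2j^2}$. If $j\geq1.1\,m$, then, with an absolute constant $C$,
$$
|w|\leq\frac Cj\ \mbox{ on }[r_0,1],\qquad \int_0^1r^mw^2\,r\,dr\leq\frac Cm\int_0^1w^2\,r\,dr .
$$
$ii)$ With $k_0,k_1$ as in Lemma $\ref{zeros}$, the functions $w_0=w_{0,k_0}$ and $w_1=w_{m,k_1}$ satisfy
$$
m^3\int_0^1r^mw_0w_1\,r\,dr\to\frac38,\qquad m^3\int_0^1r^{2m}w_1^2\,r\,dr\to\frac3{16}.
$$
\end{lemma}

\section{Universal solutions of the state equation}

The following proposition is the main part of Theorem \ref{T1}. It makes no assumption on the stagnation points.

\begin{proposition}\label{helm}
Assume that $\Omega$ is not a disk. If $y\in W\cap H^3(\Omega)\cap C^3(\Omega)$ is universal and slips, then $\Delta y+\mu y=0$ in $\Omega$ for some constant $\mu$.
\end{proposition}

\pf{Proof.} We have $\psi\in C^4(\Omega)\cap C^2(\bar\Omega)$. Let $\Omega^*=\{x\in\Omega: y(x)\neq0\}$. Call a nonempty open set \emph{symmetric} if $Z\cdot\nabla\psi$ vanishes on it for some rigid field $Z$.

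\step{Step 1. An alternative on the components of $\Omega^*$.} Near a point of $\Omega^*$, we can use $\psi$ as one of two coordinates. If $q$ is continuous and $q\nabla\psi$ is a gradient, its potential is locally a function of $\psi$, and hence so is $q$. By Lemma \ref{crit}, we have locally $\omega=F(\psi)$ with $F\in C^2$, and
\begin{equation}\label{lapom}
\Delta\omega=F''(\psi)|\nabla\psi|^2+F'(\psi)F(\psi)
\end{equation}
is also a function of $\psi$. The function $\ell=-F'(\psi)$ is characterized by $\Delta y+\ell y=0$, so it is well defined and $C^1$ on $\Omega^*$. For a rigid field $Z$, the operator $Z\cdot\nabla$ commutes with $\Delta$. Therefore
\begin{equation}\label{Zeq}
(\Delta+\ell)(Z\cdot\nabla\psi)=0\quad\mbox{in }\Omega^*.
\end{equation}

We claim that \emph{on each component of $\Omega^*$ that is not symmetric, $\ell$ is constant}. Indeed, suppose that $\nabla\ell\neq0$ at some point. Then $F''\neq0$ nearby, and (\ref{lapom}) shows that $|\nabla\psi|$ is a function of $\psi$ there. We can thus choose a function $\Phi$ such that $|\nabla\Phi(\psi)|=1$. Up to a constant, $\Phi(\psi)$ is the signed distance to one of its level curves. The curvature of this curve is $\Delta\Phi(\psi)$, which is a function of $\psi$, so the curve is a segment or a circular arc. Hence a small ball is symmetric. By (\ref{Zeq}) and unique continuation for the Laplacian with a locally bounded potential \cite[Section 17.2]{H}, the whole component is symmetric. This proves the claim.

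\step{Step 2. The component along the wall.} Let $\gamma$ be a component of $\{x\in\Gamma:y(x)\neq0\}$. Some component $G$ of $\Omega^*$ contains a one-sided neighborhood of every point of $\gamma$. Suppose that $G$ is symmetric, with rigid field $Z$. Since $\nabla Z$ is skew,
$$
Z\cdot\nabla|\nabla\psi|^2=2\nabla\psi\cdot\nabla(Z\cdot\nabla\psi)=0\quad\mbox{in }G.
$$
By continuity, $Z$ is tangent to $\gamma$ and $Z\cdot\nabla|y|^2=0$ on $\gamma$. As $Z$ has at most one zero, $|y|$ is constant on $\gamma$. Thus $\gamma$ is open and closed in $\Gamma$, so $\gamma=\Gamma$ and $\Gamma$ is a circle, which is excluded. By Step 1, $\ell$ equals a constant $\mu$ on $G$.

\step{Step 3. Crossing the stagnation set.} Let $O$ be the component containing $G$ of the interior of $\{x\in\Omega:\Delta y+\mu y=0\}$, and let $\Sigma=\Omega\cap\partial O$. The function $\psi$ is analytic in $O$ and $G$ is not symmetric, so no open subset of $O$ is symmetric. By Step 1, any component of $\Omega^*$ that meets $O$ has $\ell\equiv\mu$ and lies in $O$. It follows that $y=0$ on $\Sigma$.

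Let us show that $\nabla y=0$ on $\Sigma$. Suppose that $\nabla y_i(x_0)\neq0$ for some $x_0\in\Sigma$ and some $i$. The curve $\{y_i=0\}$ divides a small connected neighborhood $E$ of $x_0$ into two connected open sets $E^\pm\subset\Omega^*$. One of them, say $E^+$, meets $O$ and therefore lies in $O$.

If $Z\cdot\nabla\psi$ vanished on $E^-$ for a rigid field $Z$, it would be annihilated by $\Delta+\mu$ in $E^+\cup E^-$, and thus in $E$ by continuity. By analyticity it would vanish on $E^+$, which is impossible. So $\ell$ equals a constant $\mu^-$ on $E^-$. The $C^1$ field $\Delta y+\mu y$ is zero on $E^+$ and equals $(\mu-\mu^-)y$ on $E^-$. Its gradient at $x_0$ shows that $\mu^-=\mu$. Then $E\subset O$, contradicting $x_0\in\partial O$.

If $v\in C^1(\Omega)$ vanishes on $\Sigma$, then $\mathbf 1_Ov$ is locally Lipschitz, with gradient $\mathbf 1_O\nabla v$ almost everywhere. Applying this to $y$ and to $\nabla y$, we obtain $(\Delta+\mu)(\mathbf 1_Oy)=0$ in $\Omega$. Hence $\mathbf 1_Oy$ is analytic. It is not identically zero, so $O$ is dense in $\Omega$, and the conclusion follows by continuity.\fin

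\section{Analysis of the overdetermined problem}

\subsection{Choice of the unknowns}

The Poisson kernel satisfies
\begin{equation}\label{poisson}
K_s(\vartheta)=1+2\sum_{l\geq1}s^l\cos l\vartheta=\frac1{a_0+a_1\cos\vartheta},\qquad a_0=\frac{1+s^2}{1-s^2},\quad a_1=\frac{-2s}{1-s^2}.
\end{equation}
Its reciprocal has only two Fourier modes, and this is why two eigenfunctions of the disk will suffice. Define
\begin{equation}\label{delta}
\delta(s)=\frac{40}{3(1+s^2)}+2s^2-\frac{20}3 .
\end{equation}
The derivative of $\delta$ with respect to $s^2$ is at most $2-\frac{10}3$ on $(0,1)$, so $\delta$ is strictly decreasing there.

Fix $s_*\in(0,1)$ and a compact interval $I\subset(0,1)$ with $s_*$ in its interior. Apply Lemma \ref{zeros} with $\delta_*=\delta(s_*)$, and put
$$
\mu_i=k_i^2,\qquad\varphi_0=w_0(r),\qquad\varphi_1=w_1(r)\cos m\theta,\qquad\chi=r^{m/2}.
$$
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal K_m$ be the closed, bounded, convex set of all $(s,\mu,b,\eta)\in\mathbb R^3\times C(\mathbb T)$ such that
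$$
s\in I,\qquad 2\leq\mu-\mu_1\leq5,\qquad|b-1|\leq m^{-1/4},\qquad\|\eta\|_\infty\leq m^{-1/4},
$$
and $\eta$ is even with zero mean. From now on, $m\in\mathcal M$ is large. The constants $C$ depend neither on $m$ nor on the point of $\mathcal K_m$, and the symbols $O$ and $o$ are uniform on $\mathcal K_m$. Norms and scalar products are taken on $B$.

Lemma \ref{profiles} and the equation $-\Delta\varphi_0=\mu_0\varphi_0$ give
\begin{equation}\label{norms}
\|\varphi_0\|_2^2=\frac\pi{\mu_0},\quad\|\varphi_1\|_2^2=\frac\pi{2\mu_1},\quad\|\chi\varphi_i\|_2\leq Cm^{-3/2},\quad(1,\varphi_0)=-\frac{2\pi}{\mu_0},\quad(1,\varphi_1)=0 .
\end{equation}

To a point of $\mathcal K_m$ we attach the positive function $K=K_s+\eta$, with Fourier series $1+\sum_{l\geq1}c_l\cos l\vartheta$, and the holomorphic function $f$ on $B$ given by
\begin{equation}\label{deff}
f(0)=0,\qquad\log f'(z)=\frac1m\sum_{l\geq1}\frac{c_l}l\,z^{lm}.
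\end{equation}
For $\eta=0$ this is $f'=(1-sz^m)^{-2/m}$, which becomes the Schwarz-Christoffel map of a regular $m$-gon when $s=1$. As before, $g=\log|f'|$ and $\rho=e^{2g}$. Let
$$
\Lambda_s=2\sum_{l\geq1}\frac{s^l}l\,r^{lm}\cos lm\theta .
$$
We have $|\Lambda_s|\leq C\chi^2$. The Cauchy-Schwarz inequality and Parseval's identity give $|mg-\Lambda_s|\leq C\|\eta\|_\infty\chi^2$. Define $U$ by $\mu(\rho-1)=\chi^2U$. Since $\mu/m^2\to4/3$, we obtain
\begin{equation}\label{pot}
|\rho-1|\leq\frac Cm\chi^2,\qquad\|U\|_\infty\leq Cm,\qquad\Big|\chi^2U-\frac83m\Lambda_s\Big|\leq o(m)\,\chi^2 .
\end{equation}
In particular, since $\|\chi\|_2\leq Cm^{-1/2}$,
\begin{equation}\label{rhophi}
|(\rho-1,\varphi_i)|\leq\frac Cm\|\chi\|_2\|\chi\varphi_i\|_2\leq Cm^{-3}.
\end{equation}

Let $L^2_m$ be the space of real functions in $L^2(B)$ that are even and $2\pi/m$-periodic in $\theta$. Let $A$ be the operator $-\Delta$ on $L^2_m$ with the Dirichlet condition. In this space, (\ref{conf1}) becomes
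\begin{equation}\label{abstract}
(A-\mu)\Psi=\chi^2U\Psi-2b\rho .
\end{equation}

\subsection{Projected equation}

Let $\Pi$ be the orthogonal projector of $L^2_m$ onto $\{\varphi_0,\varphi_1\}^\perp$. The potential $\chi^2U$ is as large as the spectral gap of $A$, but it is concentrated near $\partial B$. The second estimate below takes advantage of this.

\begin{lemma}\label{resolvent}
The operator $A-\mu$ is invertible on the range of $\Pi$, and $R=(A-\mu)^{-1}\Pi$ satisfies
$$
\|R\|\leq m^{-1},\qquad\|\chi R\chi\|\leq Cm^{-3/2},\qquad\|R1\|_2\leq Cm^{-2},
$$
where the first two norms are operator norms on $L^2_m$.
\end{lemma}

\pf{Proof.} An orthogonal basis of $L^2_m$ is given by the functions $w_{lm,j}(r)\cos lm\theta$, where $l\geq0$ and $j$ is a positive zero of $J_{lm}$. The corresponding eigenvalues of $A$ are $j^2$. If $l\geq2$, then $j>2m$, so $j^2-\mu\geq m^2$. If $l\in\{0,1\}$ and $j\neq k_l$, then
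\begin{equation}\label{gap}
|j^2-\mu|\geq k_l|j-k_l|-C\geq m|j-k_l|\geq m .
\end{equation}
This proves the invertibility and the first bound.

The eigenvalues with $|j^2-\mu|>m^{3/2}$ contribute at most $m^{-3/2}$ to $\|\chi R\chi\|$. The others have $l\in\{0,1\}$ and $|j-k_l|\leq m^{1/2}$. There are at most $Cm^{1/2}$ of them, and they satisfy $j\geq1.1\,m$. By Lemma \ref{profiles}, their normalized eigenfunctions $\varphi$ satisfy $\|\chi\varphi\|_2^2\leq C/m$. Each of them thus contributes at most $Cm^{-2}$, and the second bound follows.

As in (\ref{norms}), the square of the scalar product of $1$ with the normalized radial eigenfunction is $4\pi/j^2$. Hence
$$
\|R1\|_2^2=\sum_{J_0(j)=0,\ j\neq k_0}\frac{4\pi}{j^2(j^2-\mu)^2}\leq\frac C{m^4}\sum_{j\leq m}\frac1{j^2}+\frac C{m^4}\sum_{j>m,\ j\neq k_0}\frac1{(j-k_0)^2}\leq\frac C{m^4},
$$
where all sums run over positive zeros of $J_0$ and we used (\ref{gap}).\fin

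\begin{proposition}\label{projected}
For each point of $\mathcal K_m$ there is a unique $v\in L^2_m$ such that
\begin{equation}\label{proj}
v=RH,\qquad\mbox{where}\quad H=\chi^2U\Psi-2b\rho,\quad\Psi=a_0\varphi_0+a_1\varphi_1+v .
\end{equation}
Set $h_i=(H,\varphi_i)/\|\varphi_i\|_2^2$ and $N(\vartheta)=\partial_r\Psi(1,\vartheta/m)$. Then
\begin{equation}\label{estv}
\|\chi v\|_2\leq Cm^{-2},\qquad|h_i|\leq C,\qquad\|N-1/K_s\|_{C^{0,1/2}(\mathbb T)}\leq Cm^{-1/2}.
\end{equation}
For fixed $m$, the quantities $h_0$, $h_1$ and $N\in C(\mathbb T)$ are continuous on $\mathcal K_m$. The function $\Psi$ solves $(\ref{conf1})$ if and only if
\begin{equation}\label{reduced}
(\mu_0-\mu)\,a_0=h_0,\qquad(\mu_1-\mu)\,a_1=h_1 .
\end{equation}
\end{proposition}

\pf{Proof.} Write $\Psi_0=a_0\varphi_0+a_1\varphi_1$.

\step{Step 1. Existence and weighted estimate.} If $v$ solves (\ref{proj}), then $\tilde v=\chi v$ solves
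\begin{equation}\label{tilde}
\tilde v=(\chi R\chi)\,U(\chi\Psi_0+\tilde v)-2b\chi R\rho .
\end{equation}
Conversely, a solution of (\ref{tilde}) gives the solution $v=R\big(\chi U(\chi\Psi_0+\tilde v)-2b\rho\big)$ of (\ref{proj}). By Lemma \ref{resolvent} and (\ref{pot}),
$$
\|(\chi R\chi)U\|\leq Cm^{-1/2},\qquad\|R\rho\|_2\leq\|R1\|_2+\|R\|\,\|\rho-1\|_2\leq Cm^{-2}.
$$
Thus (\ref{tilde}) is uniquely solved by a Neumann series. Since $\|\chi\Psi_0\|_2\leq Cm^{-3/2}$, we get $\|\chi v\|_2\leq Cm^{-2}$. Together with (\ref{norms}) and (\ref{rhophi}), this yields
$$
|(H,\varphi_i)|\leq Cm\|\chi\Psi\|_2\|\chi\varphi_i\|_2+C|(\rho,\varphi_i)|\leq Cm^{-2},
$$
so $|h_i|\leq C$. Moreover, $(A-\mu)v=H-h_0\varphi_0-h_1\varphi_1$. Hence (\ref{abstract}) is equivalent to (\ref{reduced}).

\step{Step 2. The normal derivative.} The function $v\in H^2(B)\cap H^1_0(B)$ satisfies
\begin{equation}\label{eqv}
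-\Delta v=\mu\rho v+\chi^2U\Psi_0-2b\rho-h_0\varphi_0-h_1\varphi_1 .
\end{equation}
For $r\geq r_0$ we have $|\varphi_i|\leq C/m$, and therefore $|\Delta v|\leq Cm^2|v|+C$. On the fixed cylinder $(0,2)\times\mathbb T$, define $\hat v(t,\vartheta)=m\,v(e^{-t/m},\vartheta/m)$. Then $\hat v(0,\cdot)=0$ and
$$
|(\partial_t^2+\partial_\vartheta^2)\hat v|=\frac{r^2}m|\Delta v|\leq C|\hat v|+\frac Cm,\qquad
\|\hat v\|^2_{L^2((0,2)\times\mathbb T)}\leq Cm^3\|\chi v\|_2^2\leq\frac Cm .
$$
The local $H^2$ estimate for the Dirichlet problem bounds $\hat v$ by $Cm^{-1/2}$ in $L^4((0,\frac32)\times\mathbb T)$. The local $W^{2,4}$ estimate then bounds it by $Cm^{-1/2}$ in $C^{1,1/2}([0,1]\times\mathbb T)$. Since $N=a_0+a_1\cos\vartheta-\partial_t\hat v(0,\vartheta)$, the last estimate in (\ref{estv}) follows from (\ref{poisson}).

\step{Step 3. Continuity.} Fix $m$. By (\ref{deff}), $\rho$ and $U$ depend continuously in $L^\infty(B)$ on the point of $\mathcal K_m$. The operator $R$ depends continuously on $\mu$, as an operator from $L^2_m$ to $H^2(B)$. By Step 1, $v$ is continuous with values in $H^2(B)$. By (\ref{eqv}), it is then continuous with values in $W^{2,4}(B)\subset C^1(\bar B)$.\fin

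\subsection{Resonant coefficients}

It remains to evaluate the right-hand sides of (\ref{reduced}).

\begin{proposition}\label{coeff}
Uniformly on $\mathcal K_m$,
$$
\frac{h_1}{a_1}=-\frac83-2s^2+o(1),\qquad\frac{h_0}{a_0}-\frac{h_1}{a_1}=\delta(s)+o(1).
$$
\end{proposition}

\pf{Proof.} Integrating first in $\theta$ and using Lemma \ref{profiles} $ii)$, we find $(\Lambda_s\varphi_0,\varphi_0)=0$ and
\begin{align*}
(\Lambda_s\varphi_0,\varphi_1)&=2\pi s\int_0^1r^mw_0w_1\,r\,dr=\Big(\frac{3\pi s}4+o(1)\Big)m^{-3},\\
(\Lambda_s\varphi_1,\varphi_1)&=\frac{\pi s^2}2\int_0^1r^{2m}w_1^2\,r\,dr=\Big(\frac{3\pi s^2}{32}+o(1)\Big)m^{-3}.
\end{align*}
By (\ref{pot}) and (\ref{norms}), replacing $\chi^2U$ by $\frac83m\Lambda_s$ in $(\chi^2U\Psi_0,\varphi_i)$ produces an error $o(m^{-2})$. By (\ref{estv}), we have $|(\chi^2Uv,\varphi_i)|\leq Cm^{-5/2}$. By (\ref{norms}) and (\ref{rhophi}), the quantity $-2b\,m^2(\rho,\varphi_i)$ tends to $3\pi$ for $i=0$ and to $0$ for $i=1$. Therefore
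$$
m^2(H,\varphi_0)=2\pi sa_1+3\pi+o(1),\qquad m^2(H,\varphi_1)=2\pi sa_0+\frac\pi4s^2a_1+o(1).
$$
Since $m^2\|\varphi_0\|_2^2\to\frac{3\pi}4$ and $m^2\|\varphi_1\|_2^2\to\frac{3\pi}8$, it follows that
$$
h_0=\frac83sa_1+4+o(1),\qquad h_1=\frac{16}3sa_0+\frac23s^2a_1+o(1).
$$
The coefficients $a_0$ and $a_1$ are bounded away from zero on $I$. Inserting their values gives
$$
\frac{h_0}{a_0}=\frac{40}{3(1+s^2)}-\frac{28}3+o(1),\qquad\frac{h_1}{a_1}=-\frac83-2s^2+o(1),
$$
and the difference is $\delta(s)+o(1)$ by (\ref{delta}).\fin

\section{Proof of the main results}

\pf{Proof of Theorem \ref{T1}.} Assume $iii)$. Properties $i)$ and $ii)$ are invariant under multiplication by a nonzero constant, so we may take $y=\nabla^\perp\psi$. Then $\omega=2-\mu\psi$ and $\Delta\omega=-\mu\omega$ are functions of $\psi$, and $y$ is universal by Lemma \ref{crit}. It slips because $\kappa\,y\cdot\tau=1$. This gives $i)$.

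Assume $i)$. By Proposition \ref{helm}, $-\Delta y=\mu y$ and $\sigma(y)=(1+\alpha\mu)y$, which gives $ii)$.

Assume $ii)$. The pressure in $-\Delta y+\nabla p=\mu y$ is harmonic, and $\partial_np=\Delta y\cdot n=0$. So $p$ is constant, and the stream function satisfies $\Delta\psi+\mu\psi=2b$ for a constant $b$. In particular, $\psi\in C^\infty(\bar\Omega)$. By (\ref{slip}), $\kappa\,\partial_n\psi=b$ on $\Gamma$. If $b=0$, the Cauchy data of $\psi$ vanish on an arc where $\kappa\neq0$, and Holmgren's theorem gives $\psi\equiv0$. Hence $b\neq0$, and $\psi/b$ solves $(S)$.\fin

\pf{Proof of Theorem \ref{T2}.} By (\ref{slip}), $y=\nabla^\perp\psi$ is a Stokes eigenfunction with eigenvalue $\mu$. By (\ref{green}), $\mu\|y\|_2^2=2\|Dy\|_2^2>0$, so $\mu>0$.

\step{Step 1. Convexity and analyticity.} The curvature does not vanish and its integral is $2\pi$, so $\kappa>0$. Let $f:B\to\Omega$ be conformal. The pair $(\Psi,g)\in C^\infty(\bar B)$ solves the analytic elliptic system formed by (\ref{conf1}), (\ref{conf2}) and $\Delta g=0$, with $b=1$. The principal parts of its linearized boundary operators are
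$$
\dot\Psi\qquad\mbox{and}\qquad(\partial_r\Psi)\,\partial_r\dot g+(1+\partial_rg)\,\partial_r\dot\Psi .
$$
Since $\partial_r\Psi\neq0$ on $\partial B$, they form a triangular pair of Dirichlet and Neumann operators, and the complementing condition holds. Smooth solutions of analytic elliptic systems with analytic complementing boundary conditions are analytic up to an analytic boundary (\cite[Sections 6.7--6.8]{Mo}, see also \cite{KNS}). Thus $g$, and hence $f$, extends analytically across $\partial B$. This proves $i)$.

\step{Step 2. Low eigenvalues.} Let $\Delta\psi_0=2$ in $\Omega$ and $\psi_0=0$ on $\Gamma$. We use Hopf's device of a holomorphic quadratic differential. The function $\Phi=\partial_z^2\psi_0$ is holomorphic. Viewing $\tau$ as a complex number, we have on $\Gamma$
$$
\kappa\,\partial_n\psi_0=\nabla^2\psi_0(\tau,\tau)=1+2\,\mathrm{Re}\,(\tau^2\Phi).
$$
Since $\tau\circ f=\ii zf'/|f'|$ for $z=e^{\ii\theta}$, the mean value property gives
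$$
\int_0^{2\pi}\big((\kappa\,\partial_n\psi_0)\circ f-1\big)|f'|^2\,d\theta=-2\,\mathrm{Re}\int_0^{2\pi}z^2f'(z)^2\,\Phi(f(z))\,d\theta=0 .
$$
Hence $\kappa\,\partial_n\psi_0\geq1$ at some point of $\Gamma$.

Let $\mu_D$ be the first Dirichlet eigenvalue of $\Omega$, with eigenfunction $\varphi>0$. If $\mu<\mu_D$, the maximum principle gives $\psi<0$ in $\Omega$. Then $\Delta(\psi-\psi_0)=-\mu\psi>0$, and Hopf's lemma gives $\partial_n\psi>\partial_n\psi_0$ on $\Gamma$. At the point just found, this contradicts $\kappa\,\partial_n\psi=1$. So $\mu\geq\mu_D$.

Testing $(S)$ with $\varphi$ gives $(\mu-\mu_D)(\psi,\varphi)=2(1,\varphi)>0$. Thus $\mu>\mu_D$ and $\psi$ is positive somewhere. It is negative near $\Gamma$, because $\partial_n\psi>0$. Finally, (\ref{korn}) gives $2\|D\nabla^\perp\varphi\|_2^2<\mu_D\|\nabla^\perp\varphi\|_2^2$, so the first Stokes eigenvalue is smaller than $\mu_D$. This proves $ii)$.

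\step{Step 3. High eigenvalues.} For a given $\mu$, the Cauchy data determine $\psi$. Since the Stokes spectrum is discrete, it suffices to exclude a sequence of solutions with $\mu=k^2\to\infty$. The function $\omega=2-\mu\psi$ solves $\Delta\omega+k^2\omega=0$, with $\omega=2$ and $\partial_n\omega=-k^2/\kappa$ on $\Gamma$. Green's formula gives, for every unit vector $\xi$,
$$
\int_\Gamma\Big(\frac1\kappa+\frac{2\ii}k\,\xi\cdot n\Big)e^{\ii k\xi\cdot x}\,dS=0 .
$$
Let $h$ be the support function of $\Omega$, and write $\kappa(\xi)$ for the curvature at the point with normal $\xi$. The stationary phase formula \cite[Section 7.7]{H} yields, uniformly in $\xi$,
$$
\kappa(\xi)^{-3/2}e^{\ii(kh(\xi)-\pi/4)}+\kappa(-\xi)^{-3/2}e^{-\ii(kh(-\xi)-\pi/4)}=O(k^{-1}).
$$
Comparing moduli, we get $\kappa(\xi)=\kappa(-\xi)$. The width $L(\xi)=h(\xi)+h(-\xi)$ then satisfies $e^{\ii kL}\to-\ii$ uniformly. So the oscillation of the continuous function $kL$ is less than $2\pi$ for arbitrarily large $k$, and $L$ is constant. With derivatives taken in the angle of $\xi$, we have $\kappa(\xi)^{-1}+\kappa(-\xi)^{-1}=L''+L$. Hence $\kappa=2/L$ and $\Omega$ is a disk, a contradiction.\fin

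\pf{Proof of Theorem \ref{T3}.} We use the setting of Section 5. Let $\langle\cdot\rangle$ be the mean over $\mathbb T$, and let $\tilde\rho(\vartheta)=\rho(1,\vartheta/m)$.

\step{Step 1. A fixed point.} Define a map $(s,\mu,b,\eta)\mapsto(s^+,\mu^+,b^+,\eta^+)$ on $\mathcal K_m$ by
\begin{align*}
\delta(s^+)&=\delta(s)+\mu_0-\mu_1-\frac{h_0}{a_0}+\frac{h_1}{a_1},&\mu^+&=\mu_1-\frac{h_1}{a_1},\\
b^+&=\langle\tilde\rho/N\rangle^{-1},&\eta^+&=b^+\tilde\rho/N-K_s .
\end{align*}
By Proposition \ref{coeff} and the choice of $\mathcal M$, the right-hand side of the first formula is $\delta(s_*)+o(1)$. Since $\delta$ is continuous and strictly decreasing, $s^+\in I$ is well defined and
\begin{equation}\label{splus}
s^+=s_*+o(1).
\end{equation}
Next, $\mu^+-\mu_1=\frac83+2s^2+o(1)$ belongs to $[2,5]$. By (\ref{pot}) and (\ref{estv}), $N$ is bounded below by a positive constant and $\tilde\rho/N=K_s+O(m^{-1/2})$. Since $\langle K_s\rangle=1$, we obtain
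$$
|b^+-1|+\|\eta^+\|_\infty\leq Cm^{-1/2}\leq m^{-1/4},
$$
and $\eta^+$ is even with zero mean. So the map sends $\mathcal K_m$ into itself for large $m$.

The map is continuous by Proposition \ref{projected}. By (\ref{deff}), $\tilde\rho$ is bounded in $H^1(\mathbb T)\subset C^{0,1/2}(\mathbb T)$. With (\ref{estv}), this bounds $\eta^+$ in $C^{0,1/2}(\mathbb T)$, so the image is relatively compact. Schauder's theorem provides a fixed point. At this point, the first two formulas give (\ref{reduced}), so $\Psi$ solves (\ref{conf1}). The last formula gives
\begin{equation}\label{KN}
KN=b\tilde\rho .
\end{equation}

\step{Step 2. The domain.} By (\ref{deff}), the function
\begin{equation}\label{convex}
\mathrm{Re}\Big(1+\frac{zf''}{f'}\Big)=1+r\partial_rg
\end{equation}
is the Poisson integral of $K(m\theta)$. We know from (\ref{KN}) that $K\in C^{0,1/2}(\mathbb T)$. Suppose that $K\in C^{l,1/2}(\mathbb T)$ for some $l\geq0$. Then $\log f'$ and $\rho$ belong to $C^{l+1,1/2}(\bar B)$. Schauder theory for (\ref{conf1}) gives $\Psi\in C^{l+3,1/2}(\bar B)$, and (\ref{KN}) gives $K\in C^{l+1,1/2}(\mathbb T)$. Thus $f$ and $\Psi$ are smooth on $\bar B$, and (\ref{KN}) is exactly (\ref{conf2}).

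Since $K>0$, the function (\ref{convex}) is positive. By the classical convexity criterion \cite[Section 2.5]{Du}, $f_m:=f$ is univalent and $\Omega_m=f(B)$ is convex. As $f'\neq0$ on $\bar B$, this domain is smooth. It has the required symmetries, because $f$ commutes with conjugation and with the rotation of angle $2\pi/m$. The function $\psi^{(m)}=b^{-1}\Psi\circ f^{-1}$ solves $(S)$ with $\mu^{(m)}=\mu$.

We have $\mu/m^2\to4/3$, and $f'=1+O(m^{-1})$ by (\ref{deff}). By (\ref{splus}),
$$
\kappa(f(e^{\ii\theta}))=\frac{K_s(m\theta)+\eta(m\theta)}{|f'(e^{\ii\theta})|}=K_{s_*}(m\theta)+o(1).
$$
After finitely many elements are removed from $\mathcal M$, the curvature is not constant, so $\Omega_m$ is not a disk. It is strictly convex and analytic by Theorem \ref{T2}.\fin

\pf{Proof of Corollary \ref{C4}.} Put $T(z,v,\phi)=(\curl\sigma(z)\,v^\perp,\phi)$. This form is skew in its last two arguments, and $T(e,e,\phi)=0$ for $\phi\in V$ because $e$ is universal. By (\ref{green}), $2(De,D\phi)=\mu(e,\phi)$. Hence $(\bar u,\bar y)=(\nu\mu te,te)$ is admissible for every $\alpha$.

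Let $(u,y)$ be any admissible pair, and set $z=y-\bar y$, $w=u-\bar u$ and $Q=T(z,e,z)$. Lemma 3.7 of \cite{AC} states that
$$
|T(z,e,z)|\leq C(\Omega)\big(\|De\|_2+\alpha\|e\|_{H^3}\big)\|Dz\|_2^2\qquad(z\in W).
$$
For $\alpha=0$ and $z\in V$, the same bound follows from the H\"older, Sobolev and Korn inequalities. So $|Q|\leq C_0\|Dz\|_2^2$, with $C_0$ independent of $\alpha\in[0,\alpha_0]$.

The state equation reads $2\nu(Dz,D\phi)+T(y,y,\phi)=(w,\phi)$ for $\phi\in V$. The choices $\phi=z$ and $\phi=e$ give
$$
2\nu\|Dz\|_2^2+tQ=(w,z),\qquad\nu\mu(z,e)-Q=(w,e).
$$
If $C_0|t|\leq\nu$, the first identity implies $\nu|Q|\leq C_0\|w\|_2\|z\|_2$. Since $\bar y-y_d=-\lambda\nu^2\mu^2te$, the second gives
\begin{align*}
\mathcal J(u,y)-\mathcal J(\bar u,\bar y)&=\tfrac12\|z\|_2^2+\tfrac\lambda2\|w\|_2^2-\lambda\nu\mu tQ\\
&\geq\big(1-\sqrt\lambda\,\mu C_0|t|\big)\big(\tfrac12\|z\|_2^2+\tfrac\lambda2\|w\|_2^2\big).
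\end{align*}
It suffices to choose $t_0$ such that $C_0t_0\leq\nu$ and $\sqrt\lambda\,\mu C_0t_0<1$.\fin

\appendix
\section{Appendix}

\pf{Proof of Lemma \ref{zeros}.} The ratio $2/\sqrt3=\sec\frac\pi6$ is chosen because $\sin\frac\pi6$ is rational. This reduces the problem to the values of a quadratic polynomial in two integers.

\step{Step 1. A density statement.} Let $\varrho$ be irrational, $a\in\mathbb R$ and $c>0$. We claim that the values of
$$
F(q,l)=(\varrho q-l+a)^2-cq,\qquad(q,l)\in\mathbb Z^2,
$$
are dense in $\mathbb R$. Fix $F_*\in\mathbb R$. By Dirichlet's theorem, there are coprime integers $q_1,l_1$ for which $\varepsilon=\varrho q_1-l_1\neq0$ is as small as we wish. Choose integers $q_2,l_2$ with $q_1l_2-q_2l_1=1$, and write
$$
(q,l)=n_1(q_1,l_1)+n_2(q_2,l_2),\qquad x=\varrho q-l+a .
$$
Then $\varepsilon q=q_1(x-a)+n_2$, and therefore
$$
F(q,l)=(x-x_0)^2+F_0-cn_2/\varepsilon,
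$$
where $x_0$ and $F_0$ do not depend on $(n_1,n_2)$. Choose the integer $n_2$ so that $M=F_*-F_0+cn_2/\varepsilon$ lies in $[0,c/|\varepsilon|]$. As $n_1$ runs over $\mathbb Z$, $x$ runs over a progression of step $\varepsilon$. We can thus arrange that $0\leq x-x_0-\sqrt M\leq|\varepsilon|$. Then
$$
0\leq F(q,l)-F_*\leq2\sqrt{c|\varepsilon|}+\varepsilon^2,
$$
which proves the claim.

Consequently, every real number is a limit of values of $F$ at distinct points. Along such a sequence, $q$ is bounded below and each value of $q$ occurs finitely many times. Hence $q\to+\infty$.

\step{Step 2. The phase.} Let $\Theta(t)=\sqrt{1-t^2}-t\arccos t$. With $\zeta=t-\frac{\sqrt3}2$, Taylor's formula gives
$$
\Theta(t)=\tfrac12-\tfrac\pi6t+\zeta^2+\theta_3\zeta^3+\theta_4\zeta^4+O(|\zeta|^5)
$$
for some constants $\theta_3,\theta_4$. For $(q,l)\in\mathbb Z^2$, set
$$
k=\pi\big(q-\tfrac14\big),\qquad m=3q-6l+1,\qquad X=m-\tfrac{\sqrt3}2k,\qquad h=\tfrac\pi{24}.
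$$
These choices give $\frac k2-\frac{\pi m}6-\pi(l-\frac14)=-h$. When $k>0$ and $X/k$ is small, we therefore have
\begin{equation}\label{E}
E:=k\Big(k\,\Theta\big(\tfrac mk\big)-\pi\big(l-\tfrac14\big)\Big)=X^2-hk+\theta_3\frac{X^3}k+\theta_4\frac{X^4}{k^2}+O\Big(\frac{|X|^5}{k^3}\Big).
\end{equation}

Let $Q=X^2+\theta_3hX-hk$. Up to an additive constant, $X$ equals $6(\varrho q-l)$, where $\varrho=\frac12-\frac{\sqrt3\pi}{12}$ is irrational. So, up to an additive constant, $Q/36$ has the form treated in Step 1. For any $Q_*\in\mathbb R$, there is then a sequence with $q\to+\infty$ and $Q\to Q_*$. Along it, $X=O(\sqrt k)$. Hence $m/k\to\sqrt3/2$ and
$$
\frac{X^2}k=h-\theta_3h\frac Xk+O(k^{-1}),\qquad\frac{X^3}k=hX-\theta_3h^2+o(1),\qquad\frac{X^4}{k^2}=h^2+o(1).
$$
By (\ref{E}), $E\to Q_*+(\theta_4-\theta_3^2)h^2$. Thus $E$ can be made to converge to any prescribed number $E_*$.

\step{Step 3. The zeros.} We use two classical expansions \cite[Sections 10.19(ii) and 10.21(vi)]{DLMF}. By McMahon's formula, the $q$-th positive zero of $J_0$ is $k_0=k+\frac1{8k}+O(k^{-3})$. By Debye's formula, for $x=m\sec\beta$ and uniformly for $\beta$ in compact subsets of $(0,\frac\pi2)$,
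$$
\sqrt{\tfrac12\pi m\tan\beta}\;J_m(x)=\cos\xi+\frac{3\cot\beta+5\cot^3\beta}{24m}\sin\xi+O(m^{-2}),\qquad\xi=x\,\Theta\big(\tfrac mx\big)-\tfrac\pi4 .
$$
Take $x=k+t/k$ with $t$ bounded. Then $\beta\to\frac\pi6$ and $\partial\xi/\partial x=\sin\beta\to\frac12$, so
$$
\xi=\pi\big(l-\tfrac12\big)+k^{-1}\big(E_*+\tfrac t2+o(1)\big).
$$
The coefficient of $\sin\xi$ is $k^{-1}(\frac32+o(1))$. The right-hand side of Debye's formula is therefore
$$
(-1)^lk^{-1}\big(E_*+\tfrac t2-\tfrac32+o(1)\big),
$$
uniformly for bounded $t$. By the intermediate value theorem, $J_m$ has a zero $k_1=k+(3-2E_*+o(1))/k$. It follows that $k_0^2-k_1^2\to4E_*-\frac{23}4$. We choose $E_*$ so that this limit is $\delta_*$, and pass to a subsequence along which $m$ is strictly increasing.\fin

\pf{Proof of Lemma \ref{profiles}.} Let $\mathcal E(r)=r^2w'(r)^2+(j^2r^2-d^2)w(r)^2$. Bessel's equation gives $\mathcal E'=2j^2rw^2$, and we have $\mathcal E(0)=0$ and $\mathcal E(1)=1$. This proves the identity in $i)$ and shows that $\mathcal E\leq1$. If $j\geq1.1\,m$ and $r\geq r_0$, then $j^2r^2-d^2\geq j^2/20$, so $|w(r)|\leq\sqrt{20}/j$. Hence
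$$
\int_0^1r^mw^2\,r\,dr\leq\frac{20}{mj^2}+\frac{r_0^m}{2j^2},
$$
which completes $i)$.

For $ii)$, put $Y_i(t)=-m\,w_i(e^{-t/m})$ for $i=0,1$. Then
$$
Y_i''+\big(k_i^2m^{-2}e^{-2t/m}-i\big)Y_i=0,\qquad Y_i(0)=0,\quad Y_i'(0)=1 .
$$
So $Y_i(t)\to\gamma_i^{-1}\sin\gamma_it$ locally uniformly, where $\gamma_0=2/\sqrt3$ and $\gamma_1=1/\sqrt3$. By $i)$, we have $|Y_i(t)|\leq C$ whenever $e^{-t/m}\geq r_0$, and the interval $(0,r_0)$ contributes $O(mr_0^m)$ to each of the two quantities in $ii)$. By dominated convergence, their limits are
$$
\int_0^\infty e^{-t}\,\frac{\sin\gamma_0t\,\sin\gamma_1t}{\gamma_0\gamma_1}\,dt\qquad\mbox{and}\qquad\int_0^\infty e^{-2t}\,\frac{\sin^2\gamma_1t}{\gamma_1^2}\,dt .
$$
The formula
$$
\int_0^\infty e^{-ct}\,\frac{\sin at\,\sin bt}{ab}\,dt=\frac{2c}{(c^2+(a+b)^2)(c^2+(a-b)^2)}
$$
gives the values $\frac38$ and $\frac3{16}$.\fin

\begin{thebibliography}{99}

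\bibitem{AC} N. Arada, F. Cipriano, \emph{Optimal control of steady second grade fluids with a Navier-slip boundary condition}, arXiv:1511.00681 (2015).

\bibitem{Be} C. A. Berenstein, \emph{An inverse spectral theorem and its relation to the Pompeiu problem}, J. Analyse Math. 37 (1980), 128--144.

\bibitem{Bk} R. Berker, \emph{Int\'egration des \'equations du mouvement d'un fluide visqueux incompressible}, Handbuch der Physik VIII/2, Springer, 1963.

\bibitem{Bo} M. Bouthier, \emph{Espaces d'\'ecoulements dits ``universels''}, C. R. M\'ecanique 331 (2003), 165--172.

\bibitem{BR} A. V. Busuioc, T. S. Ratiu, \emph{The second grade fluid and averaged Euler equations with Navier-slip boundary conditions}, Nonlinearity 16 (2003), 1119--1149.

\bibitem{CD} G. Cao-Labora, J. de Dios Pont, \emph{Counterexamples to Schiffer's conjecture}, preprint (2026).

\bibitem{CMR} T. Clopeau, A. Mikeli\'c, R. Robert, \emph{On the vanishing viscosity limit for the 2D incompressible Navier-Stokes equations with the friction type boundary conditions}, Nonlinearity 11 (1998), 1625--1636.

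\bibitem{CSS} M. J. Colbrook, S. Sadeghi, G. Stepaniants, \emph{A computer-assisted counterexample to the planar Berenstein conjecture}, arXiv:2608.08953 (2026).

\bibitem{CS} M. J. Colbrook, G. Stepaniants, \emph{A computer-assisted counterexample to the planar Pompeiu and Schiffer conjectures}, preprint (2026).

\bibitem{DF} J. E. Dunn, R. L. Fosdick, \emph{Thermodynamics, stability, and boundedness of fluids of complexity 2 and fluids of second grade}, Arch. Rational Mech. Anal. 56 (1974), 191--252.

\bibitem{Du} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{GHHL} C. Gui, X. Hu, Y. Hu, Q. Li, \emph{High-frequency stability and nonrigidity for convex planar Schiffer domains}, arXiv:2612.03646 (2026).

\bibitem{Guo} J. Guo, \emph{Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2--18, 20, and 21}, arXiv:2609.35419 (2026).

\bibitem{H} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators}, Vols. I and III, Springer, 1983 and 1985.

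\bibitem{KNS} D. Kinderlehrer, L. Nirenberg, J. Spruck, \emph{Regularity in elliptic free boundary problems I}, J. Analyse Math. 34 (1978), 86--119.

\bibitem{Mo} C. B. Morrey, \emph{Multiple Integrals in the Calculus of Variations}, Springer, 1966.

\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Ra} K. R. Rajagopal, \emph{On the decay of vortices in a second grade fluid}, Meccanica 15 (1980), 185--186.

\bibitem{Se} J. Serrin, \emph{A symmetry problem in potential theory}, Arch. Rational Mech. Anal. 43 (1971), 304--318.

\bibitem{Ta} G. I. Taylor, \emph{On the decay of vortices in a viscous fluid}, Philos. Mag. 46 (1923), 671--674.

\bibitem{All} \emph{Strictly convex counterexamples to the Schiffer and Berenstein conjectures in every dimension}, arXiv:2612.38035 (2026).

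\end{thebibliography}

\end{document}
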